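\documentclass[10pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=7em]{geometry}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\def\OPT{\mathrm{OPT}}
\def\SOPT{\mathrm{SOPT}}
\def\dd{\,\mathrm{d}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\cD{\mathcal{D}}
\def\cF{\mathcal{F}}
\def\sB{\mathsf{B}}
\def\sJ{\mathsf{J}}
\def\sK{\mathsf{K}}

\begin{document}
\title{Sliced Optimal Partial Transport Between Random Samples:\\ An Exact Solution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optimal partial transport (OPT) may discard a point at a price $\lambda$, and its sliced version uses this option to reject noise. Points are discarded even when both samples are clean and have the same distribution. In this paper, we determine how many. For independent samples from arbitrary densities on the line and every cost $|x-y|^p$, $p\ge1$, we give a formula for the limiting discarded mass and the limiting cost. For $p=2$ the model is integrable: the discarded mass is governed by the sinh-Gordon equation, and the cost of matching $n$ uniform points into $\rho n$ uniform points, $\rho>1$, is asymptotic to $(3\rho-1)/(6\rho(\rho-1)^2n)$. Next, we show that leaving $k$ of $n$ points unmatched on each side, with $\sqrt n\ll k\ll n$, costs asymptotically $C_p\,nk^{-p}(\int f^{1/(p+1)})^{p+1}$ for a common piecewise monotone density $f$. We compute $C_p$ for every $p$. Finally, we derive the corresponding limits of sliced OPT and a rule for choosing the penalty in each direction.
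\end{abstract}

\section{Introduction}
Optimal partial transport (OPT) compares two measures while allowing part of their mass to stay where it is \cite{CM,Figalli}. Bai, Schmitzer, Thorpe and Kolouri \cite{Bai} gave a fast solver for its penalized form on the line. They used it to define sliced OPT (SOPT), in which the projection onto a direction $\theta$ carries a penalty $\lambda(\theta)$ for every discarded point. Their model extends the one-sided problem of Bonneel and Coeurjolly \cite{SPOT}, where every source must be matched.

The penalty is meant to separate noise from signal. The registration method of \cite{Bai} raises or lowers it until the number of matched points is close to the known number of clean points. However, two independent clean samples also have local surpluses, and the solver discards some of these points rather than carry them far. This leads to the question we study: \emph{for given sampling densities and a given penalty, how many points does a slice discard, and what does it pay for the rest?}

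For balanced transport on the line, such questions reduce to order statistics. In the partial problem, discarding one point changes the partners of many others, and the optimal choice can depend on long stretches of the sample. We show that the problem is nevertheless exactly solvable. Our contributions are the following.
\begin{itemize}
\item We express the limiting discarded mass and cost through one alternating random walk. This holds for all densities, all ratios of sample sizes and all $p\ge1$ (Theorem~\ref{thm:limit}).
\item For the quadratic cost, we prove that the discarded mass solves the sinh-Gordon equation and is determined by it (Theorem~\ref{thm:sg}). We also solve the one-sided problem by a rational formula (Theorem~\ref{thm:spot}).
\item For two samples from one density, we find the sharp constants throughout the range $\sqrt n\ll k\ll n$ of discarded points (Theorem~\ref{thm:gamma}). For example, for uniform samples on $[0,1]$ the quadratic cost is asymptotic to
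\[
3\left(\frac{\Gamma(5/6)}{\Gamma(1/6)}\right)^{3}\frac{n}{k^2}.
\]
\item We obtain the limits of SOPT in $\R^d$ (Theorem~\ref{thm:sliced}) and use the one-dimensional results to choose $\lambda(\theta)$.
\end{itemize}

\section{Related Work}
\noindent\textbf{Random partial matching}. The closest work is that of del Barrio and Matr\'an \cite{dBM}. They showed that when a fixed fraction of two uniform samples on the line may be trimmed, the remaining points can be matched at distance $O(1/n)$, instead of order $n^{-1/2}$. Their results are rates and do not identify a constant. For the one-sided problem with $p=1$, Zhai, Shen and Ouyang \cite{Zhai} derived approximate formulas. We are not aware of an earlier exact solution of either problem.

\noindent\textbf{Exactly solved matching models}. Balanced matching on the line is well understood \cite{BL,CDS}, and exact asymptotics are known for balanced matching in the plane \cite{AST,AGGT}. A penalty for unmatched points is central to W\"astlund's analysis of the model with independent edge costs \cite{Wastlund}.

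\noindent\textbf{Partial transport on the line}. Chapel and Tavenard \cite{CT} (for $p=1$) and Angrick et al.\ \cite{Angrick} (for integer $p$) compute optimal partial matchings of all sizes in near-linear time. Our edge weights are the marginal costs used in those algorithms. The partition into levels goes back to Karp and Li \cite{KL}, and Aggarwal et al.\ \cite{Aggarwal} use related decompositions for one-sided problems with Monge costs. To decouple the levels we use the level-set argument from total variation denoising \cite{Chambolle}.

\noindent\textbf{Other methods}. The discarded points turn out to be deep extrema of a walk, in the sense of Neveu and Pitman \cite{NP}. Lemma~\ref{lem:ric} uses the classical branching structure of excursions \cite{Lambert}. Deriving an integrable equation from resolvents of Hankel-type operators is a technique from inverse scattering; see \cite{Poppe} for the sine-Gordon equation.

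\section{Background of Optimal Partial Transport and Random Walks}
\noindent\textbf{Optimal partial transport}. Let $h:\R\to\R_+$ be convex and even, and vanish only at $0$. We write $h'$ for its right derivative. Consider sources $x_1,\dots,x_n$ and targets $y_1,\dots,y_m$ in $\R$, all distinct and of unit mass. By \cite[Theorem 4.1]{Bai},
\[
\OPT_\lambda=\min_M\ \sum_{(x,y)\in M}h(x-y)+\lambda\,(n+m-2|M|),
\]
where $M$ ranges over partial matchings of sources to targets. By convexity, pairing the matched points in increasing order does not increase the cost. We call such a matching \emph{monotone}. Unmatched points are \emph{discarded}, and $D_\lambda$ is the number of discarded sources in any optimal matching. For $n\le m$, let $P_k$ be the least transport cost of a matching with $n-k$ pairs. Thus $P_0$ is the value of the one-sided problem.

\begin{lemma}\label{lem:basic}
The function $\lambda\mapsto\OPT_\lambda$ is concave, with supergradient $2D_\lambda+m-n$. Inserting or deleting a point changes $\OPT_\lambda$ by at most $\lambda$. For independent random points, $\operatorname{Var}\OPT_\lambda\le2(n+m)\lambda^2$.
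\end{lemma}
\begin{proof}
The function is a minimum of affine functions. An inserted point can be discarded, and so can the partner of a deleted point. The last claim follows from the Efron--Stein inequality.
\end{proof}

\noindent\textbf{Random walks}. We use three classical results. Let $S_j$ be a random walk with i.i.d.\ steps and $S_0=0$. Let $Z$ be the symmetric stable process with $\E e^{i\xi Z_t}=e^{-t|\xi|^\alpha}$.
\begin{itemize}
\item Kac's formula \cite{Kac}: if the steps are integrable, then $\E\max_{i\le j}S_i=\sum_{i=1}^j\E S_i^+/i$.
\item Skorokhod's invariance principle \cite{Skorokhod}: if $j^{-1/\alpha}S_j$ converges in law to $Z_c$, then $(j^{-1/\alpha}S_{\lfloor jt\rfloor})_t$ converges in law to $(Z_{ct})_t$ in the Skorokhod topology.
\item Getoor's formula \cite{Getoor}: the mean exit time of $x+Z$ from $(0,1)$ is $(x(1-x))^{\alpha/2}/\Gamma(1+\alpha)$.
\end{itemize}

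\section{Empirical Optimal Partial Transport Between Random Samples}
\subsection{The Threshold of a Point}
We begin with a deterministic description of the discarded points. Let $N(t)$ be the number of targets minus the number of sources in $(-\infty,t]$. A point has \emph{level} $\ell$ if $N$ jumps between $\ell$ and $\ell+1$ there. Along a level, sources and targets alternate. Two consecutive points $z<z'$ of a level form an \emph{edge}, so each level is a path.

Let $u_1<\dots<u_l$ be the points of $[z,z']$ of the same type as $z$, and let $u_1'<\dots<u_l'$ be the others. Then $u_1=z$, $u_l'=z'$ and $u_{i+1}<u_i'$ for $i<l$. The \emph{weight} of the edge is
\begin{equation}\label{eq:w}
w=\sum_{i=1}^{l}h(u_i'-u_i)-\sum_{i=1}^{l-1}h(u_i'-u_{i+1})=\int_z^{z'}h'(t-u_{i(t)})\dd t>0,
\end{equation}
where $i(t)=1+\#\{i:u_i'\le t\}$. The \emph{path problem} of a level asks for vertex-disjoint edges that minimize their total weight plus $\lambda$ times the number of uncovered points.

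\begin{proposition}\label{prop:levels}
For every optimal matching and every level, the discarded points of the level are the uncovered points of an optimal solution of its path problem. In a monotone optimal matching, at most $\max N-\min N$ pairs cross any given location.
\end{proposition}
The proof is in Appendix~\ref{app:levels}. Now fix a point $z$. Let $w_1,w_2,\dots$ be the weights met when walking to the right along its level, with one final weight $+\infty$ when the level ends. Put
\[
T_0=0,\qquad T_j=w_1-w_2+\dots+(-1)^{j-1}w_j .
\]
Let $H^+(z)\in(0,\infty]$ be the largest value of this sequence before it first becomes negative. Define $H^-(z)$ by walking to the left, and set $H(z)=\min\{H^-(z),H^+(z)\}$.

A configuration is \emph{generic} if no such sum with $j\ge1$ vanishes. Samples from densities are generic almost surely: once the order of the points is fixed, a finite $T_j$ is strictly monotone in the position of the last point it involves.

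\begin{theorem}\label{thm:threshold}
In a generic configuration, every optimal matching discards $z$ if $H(z)>2\lambda$ and matches $z$ if $H(z)<2\lambda$. Consequently,
\begin{equation}\label{eq:sumH}
\OPT_\lambda=\lambda(m-n)+\sum_{i=1}^n\min\{2\lambda,H(x_i)\}.
\end{equation}
\end{theorem}
\begin{proof}
Take the solution of the path problem given by Proposition~\ref{prop:levels}. Let $z=z_0<z_1<\cdots$ be the points of the level from $z$ onward.

Suppose $z_0$ is uncovered. Let $(z_1,z_2),\dots,(z_{2J-1},z_{2J})$ be the maximal run of chosen edges that follows it, with $J\ge0$. Shifting the first $j$ of them one step to the left changes the cost by $T_{2j}$, so $T_{2j}\ge0$ for $j\le J$. If $z_{2J+1}$ does not exist, then $T_{2J+1}=\infty$. Otherwise it is uncovered, and pairing up all of $z_0,\dots,z_{2J+1}$ changes the cost by $T_{2J+1}-2\lambda\ge0$. Hence $H^+(z)\ge2\lambda$, and likewise $H^-(z)\ge2\lambda$.

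Suppose $z_0$ is covered, say by the edge on its right. Let $(z_0,z_1),\dots,(z_{2J-2},z_{2J-1})$ be the maximal run of chosen edges. Replacing the first $j$ of them by the $j-1$ edges between them shows that $T_{2j-1}\le2\lambda$ for $j\le J$. If $z_{2J}$ does not exist, then $T_{2J}=-\infty$. Otherwise, shifting the run to the right gives $T_{2J}\le0$, and genericity gives $T_{2J}<0$. Hence $H^+(z)\le2\lambda$.

Formula \eqref{eq:sumH} follows by integrating the supergradient in Lemma~\ref{lem:basic} from $\lambda=0$.
\end{proof}

\subsection{The Limit Formula}
From now on $h(t)=|t|^p$ with $p\ge1$. Let $0<a\le b$. Let $A_t$ start at $0$, increase at unit speed, and jump down at rate $b$ by independent exponential amounts of mean $1/a$. Let $L$ be the first time it is negative, which is finite almost surely, and put
\[
W=\int_0^Lh'(A_t)\dd t.
\]
\begin{definition}
Let $T_j=W_1-W_2+\dots+(-1)^{j-1}W_j$, where the $W_i$ are independent copies of $W$. For $r\ge0$ set
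\[
\pi_j=\PP(T_0,\dots,T_j\in[0,r]),\qquad \kappa=\sqrt{a/b},\qquad \eta=\log\sum_{j\ge0}\kappa^j\pi_j .
\]
If $a>b>0$, define $W$, $\kappa$ and $\eta$ with $a$ and $b$ exchanged. If $ab=0$, set $\eta=0$. In all cases the \emph{discard density} is
\begin{equation}\label{eq:D}
\cD(a,b,r)=\big(\sqrt a\cosh\eta-\sqrt b\sinh\eta\big)^2 .
\end{equation}
\end{definition}

To see where $W$ comes from, put a source at $0$ and add independent Poisson processes of sources and targets, with intensities $a\le b$. On the edge to the right of $0$, the process $t-u_{i(t)}$ in \eqref{eq:w} is exactly $A_t$. This edge therefore has length $L$ and weight $W$. Its configuration has density
\begin{equation}\label{eq:edge}
a^{l-1}b^{\,l}e^{-(a+b)L}\dd u_2\cdots\dd u_l\dd u_1'\cdots\dd u_l',\qquad L=u_l',
\end{equation}
on a region that does not depend on $a,b$. In particular $W$ has a density, since it is smooth and strictly increasing in $u_l'$.

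Let $R_j=\max_{i\le j}T_i-\min_{i\le j}T_i$. The sequence $\PP(R_j\le r)$ is submultiplicative and $W$ is unbounded. Hence this sequence, and with it $\pi_j$, decays geometrically, locally uniformly in $r$. It follows that $\eta$ is finite and continuous in $r$.

\begin{lemma}\label{lem:fluct}
We have
\[
\sum_{j\ge0}(\pm\kappa)^j\pi_j=e^{\pm\eta},\qquad \sum_{j\ge0}(\pm\kappa)^j\,\PP(R_j\le r)=\frac{1+e^{\pm2\eta}}2 .
\]
\end{lemma}
\begin{proof}
The minimum of $T_0,\dots,T_j$ is attained at an even index. For $j\ge1$ the maximum is attained at an odd index. Seen from a fixed index, the past and the future are independent copies of the walk, with signs reversed if the index is odd. Therefore
\[
\PP(R_j\le r)=\sum_{i\text{ even}}\pi_i\pi_{j-i}=\sum_{i\text{ odd}}\pi_i\pi_{j-i}\qquad(j\ge1).
\]
For $G(x)=\sum_j\pi_jx^j$, these identities say that $G(x)G(-x)=1$ and $2\sum_jx^j\PP(R_j\le r)=1+G(x)^2$. Take $x=\pm\kappa$.
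\end{proof}

\begin{theorem}\label{thm:limit}
Let the sources and targets be independent samples from arbitrary densities $f$ and $g$, with $m/n\to\rho\in(0,\infty)$. Let $\lambda_n=\lambda n^{-p}$ with $\lambda>0$. Then, in $\mathrm L^1$,
\begin{align*}
\frac{D_{\lambda_n}}n&\longrightarrow\int_\R\cD\big(f(t),\rho g(t),2\lambda\big)\dd t,\\
n^{p-1}\OPT_{\lambda_n}&\longrightarrow\lambda(\rho-1)+\int_0^{2\lambda}\!\!\int_\R\cD\big(f(t),\rho g(t),r\big)\dd t\dd r .
\end{align*}
\end{theorem}
\begin{proof}
First consider a source at $0$ among Poisson processes with intensities $a,b>0$. By the strong Markov property, the successive weights to its right are independent. An edge starting at a target has density \eqref{eq:edge} with $a$ and $b$ exchanged, which differs from \eqref{eq:edge} by a constant factor. So an edge starting at a point of the rarer type has the law of $W$. An edge starting at the other type is finite with probability $\kappa^2$, and conditionally on this it also has the law of $W$.

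The event $H^+>r$ occurs exactly when the walk first leaves $[0,r]$ at an odd step. Thus
\[
\PP(H^+>r)=\begin{cases}\sum_j\kappa^{2j}(\pi_{2j}-\pi_{2j+1})&\text{if }a\le b,\\[2pt] \sum_j\kappa^{2j}(\pi_{2j}-\kappa^2\pi_{2j+1})&\text{if }a>b.\end{cases}
\]
By Lemma~\ref{lem:fluct}, both expressions equal $\cosh\eta-\sqrt{b/a}\,\sinh\eta$. The variables $H^-$ and $H^+$ are independent and have the same law, so
\[
a\,\PP(H>r)=\cD(a,b,r).
\]
This also holds for $b=0$, where $H=\infty$.

Almost surely, the points in some bounded window decide whether $H>r$. This is clear if the walk leaves $[0,r]$ by a finite step. On an infinite edge, $t-u_{i(t)}\to\infty$ by the law of large numbers. A bounded part of the integral in \eqref{eq:w} then already exceeds $r$, which forces the exit.

Now condition on $x_1=t$, where $t$ is a Lebesgue point of $f$ and $g$ with $f(t)>0$. Dilate the line about $t$ by the factor $n$, which multiplies all weights by $n^p$. On each bounded window, the other points converge in total variation to Poisson processes with intensities $f(t)$ and $\rho g(t)$. By dominated convergence,
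\begin{equation}\label{eq:tail}
\PP\big(n^pH(x_1)>r\big)\longrightarrow\int_\R\cD(f(t),\rho g(t),r)\dd t .
\end{equation}
With \eqref{eq:sumH}, this gives the limit of $n^{p-1}\E\OPT_{\lambda_n}$. The variance of $n^{p-1}\OPT_{\lambda_n}$ is $O(1/n)$ by Lemma~\ref{lem:basic}. Finally, the limit is continuously differentiable in $\lambda$. Bounding the supergradient by difference quotients gives the limit of $D_{\lambda_n}/n\in[0,1]$.
\end{proof}

The rest of this section evaluates \eqref{eq:D}. The starting point is a Riccati equation.

\begin{lemma}\label{lem:ric}
Let $0<a\le b$ and $s>0$. The function $\beta(t)=\E\exp\big(-s\int_0^Lh'(t+A_x)\dd x\big)$, $t\ge0$, satisfies
\[
\beta'=\big(a+b+s\,h'(t)\big)\beta-b-a\beta^2 .
\]
\end{lemma}
\begin{proof}
The process $A$ climbs to a height $E$, exponential with rate $b$, and then jumps. If it lands at $x>0$, it runs an independent copy of itself, shifted by $x$, until it jumps below $x$. The undershoot is exponential with rate $a$ and independent of the past. These successive landing points therefore form a Poisson process of rate $a$ on $(0,E)$. Hence
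\[
\beta(t)=\int_t^\infty b\exp\Big(-\int_t^{y}\big[b+s\,h'(x)+a(1-\beta(x))\big]\dd x\Big)\dd y .
\]
Differentiate in $t$.
\end{proof}

\subsection{The Quadratic Cost and the sinh-Gordon Equation}
For $p=2$, shifting $A$ by $t$ adds $2tL$ to the weight. By \eqref{eq:edge}, this has the same effect on the Laplace transform as changing $a+b$ while $ab$ stays fixed. Lemma~\ref{lem:ric} thus becomes an evolution equation in the ratio of the intensities, and it leads to a closed equation for $\cD$.

For $\kappa\in(0,1)$ put
\[
\tau=\frac{\kappa^{-2}-\kappa^2}{4}+\log\kappa,\qquad \Theta_0(\tau)=2\operatorname{artanh}\kappa .
\]
The map $\kappa\mapsto\tau$ is a decreasing bijection onto $(0,\infty)$.

\begin{theorem}\label{thm:sg}
There is exactly one continuous function $\Theta$ on $[0,\infty)\times(0,\infty)$ with $0\le\Theta\le\Theta_0$ that solves
\[
\partial_r\partial_\tau\Theta=\sinh\Theta,\qquad\Theta(0,\tau)=\Theta_0(\tau),
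\]
in the sense that $\partial_\tau(\Theta-\Theta_0)(r,\tau)=\int_0^r\sinh\Theta(r',\tau)\dd r'$. For $p=2$, $0<a<b$ and $\kappa=\sqrt{a/b}$,
\[
\cD(a,b,r)=(b-a)\sinh^2\frac{\Theta(abr,\tau)}2,\qquad \cD(b,a,r)=(b-a)\cosh^2\frac{\Theta(abr,\tau)}2 .
\]
\end{theorem}
In particular, discarded sources and targets together have density $(b-a)\cosh\Theta$. The proof is in Appendix~\ref{app:sg}. The same evolution equation lets us integrate $\cD$ over all penalties, which we do in Appendix~\ref{app:spot}.

\begin{theorem}\label{thm:spot}
For $p=2$ and $0<a<b$,
\begin{equation}\label{eq:rational}
\int_0^\infty\cD(a,b,r)\dd r=\frac{a(3b-a)}{6b(b-a)^2}.
\end{equation}
For independent uniform samples on $[0,1]$ with $m/n\to\rho\in(1,\infty)$,
\[
nP_0\longrightarrow\frac{3\rho-1}{6\rho(\rho-1)^2}\qquad\text{in }\mathrm L^1 .
\]
\end{theorem}

\subsection{Samples from the Same Distribution}
When $a=b$ the weights are heavy-tailed, and the walk has a stable limit. Put
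\[
\alpha=\frac1{p+1},\qquad K_p=(p\alpha^2)^\alpha\,\frac{\Gamma(1-\alpha/2)}{2\,\Gamma(1+\alpha/2)},\qquad
C_p=\frac{K_p^{p+1}}p=\alpha^2\left(\frac{\Gamma(1-\alpha/2)}{2\,\Gamma(1+\alpha/2)}\right)^{p+1}.
\]
For example, $C_1=(\Gamma(3/4)/\Gamma(1/4))^2\approx0.1142$ and $C_2=3(\Gamma(5/6)/\Gamma(1/6))^3\approx0.02502$.

\begin{proposition}\label{prop:critical}
For every $p\ge1$, we have $\cD(1,1,r)\sim K_p\,r^{-\alpha}$ as $r\to\infty$.
\end{proposition}
\begin{proof}
We first show that, as $s\downarrow0$,
\begin{equation}\label{eq:laplace}
1-\E e^{-sW}\sim c_p\,s^\alpha,\qquad c_p=(p\alpha^2)^\alpha\frac{\Gamma(1-\alpha)}{\Gamma(1+\alpha)} .
\end{equation}
Let $\varepsilon=s^\alpha$ and $\omega_\varepsilon(x)=(1-\beta(x/\varepsilon))/\varepsilon\ge0$. By Lemma~\ref{lem:ric},
\[
\omega_\varepsilon'=\omega_\varepsilon^2-px^{p-1}(1-\varepsilon\omega_\varepsilon)\ \ge\ \omega_\varepsilon^2-px^{p-1}.
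\]
These functions are uniformly bounded on each compact set, since a large value would force blow-up within unit time. By Arzel\`a--Ascoli they have subsequential limits, and each limit $\omega$ is a nonnegative solution of $\omega'=\omega^2-px^{p-1}$ on $[0,\infty)$. Then $y=\exp(-\int_0^x\omega)$ is a bounded solution of $y''=px^{p-1}y$. It is therefore a multiple of $\sqrt x\,\mathcal K_\alpha(2\alpha\sqrt p\,x^{1/(2\alpha)})$, where $\mathcal K_\alpha$ is the modified Bessel function of the second kind. The expansion of $\mathcal K_\alpha$ at zero gives $y=1-c_px+o(x)$. So $\omega(0)=c_p$, which proves \eqref{eq:laplace}.

Let $S_j=T_{2j}$ and $c=c_p\cos(\pi\alpha/2)$. By \eqref{eq:laplace}, $j^{-1/\alpha}S_j$ converges in law to the difference of two independent variables with Laplace transform $e^{-c_ps^\alpha}$. This difference has the law of $Z_{2c}$. The odd times do not affect the limiting range. Indeed,
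\[
T_{2j+1}-\max\{S_j,S_{j+1}\}=\min\{W_{2j+1},W_{2j+2}\}
\]
has tail $O(x^{-2\alpha})$, so the largest of $j$ such terms is $o(j^{1/\alpha})$ in probability. Let $\mathcal R_t=\sup_{[0,t]}Z-\inf_{[0,t]}Z$. The invariance principle now gives $R_{\lfloor tr^\alpha\rfloor}/r\to\mathcal R_{ct}$ in law.

By submultiplicativity, $\PP(R_{\lfloor tr^\alpha\rfloor}\le r)$ decays exponentially in $t$, uniformly for large $r$. Dominated convergence yields
\[
r^{-\alpha}\sum_{j\ge0}\PP(R_j\le r)\longrightarrow\frac Ic,\qquad I=\int_0^\infty\PP(\mathcal R_t\le1)\dd t .
\]
To find $I$, integrate Getoor's formula over $x\in(0,1)$. The starting points from which the process has not left by time $t$ have measure $(1-\mathcal R_t)^+$. Using the scaling of $Z$, we get
\[
\frac{\Gamma(1+\alpha/2)^2}{\Gamma(2+\alpha)\Gamma(1+\alpha)}=\int_0^\infty\E(1-\mathcal R_t)^+\dd t=\int_0^1x^\alpha I\dd x=\frac I{1+\alpha}.
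\]
Thus $I=\Gamma(1+\alpha/2)^2/\Gamma(1+\alpha)^2$. By Lemma~\ref{lem:fluct} with $\kappa=1$,
\[
\cD(1,1,r)=e^{-2\eta}=\Big(2\sum_j\PP(R_j\le r)-1\Big)^{-1}\sim\frac c{2I}\,r^{-\alpha}.
\]
The reflection formula gives $\Gamma(1-\alpha)\Gamma(1+\alpha)\cos(\pi\alpha/2)=\Gamma(1-\alpha/2)\Gamma(1+\alpha/2)$, so $c/(2I)=K_p$.
\end{proof}

This power law persists for penalties far larger than those in Theorem~\ref{thm:limit}. Call $f$ \emph{piecewise monotone} if $\R$ splits into finitely many intervals on each of which $f$ is monotone. We write $a_n\ll b_n$ for $a_n/b_n\to0$.

\begin{theorem}\label{thm:gamma}
Let $m=n$, and draw both samples independently from a piecewise monotone density $f$ with $\int f^\alpha<\infty$.
\begin{enumerate}
\item[(i)] Let $n^{-p}\ll\lambda_n\ll n^{(1-p)/2}$ and $k_n=(n/(2\lambda_n))^\alpha$. Then
\[
\frac{\OPT_{\lambda_n}}{2\lambda_nk_n}\to\frac{K_p}{1-\alpha}\int f^\alpha\quad\text{in }\mathrm L^1,\qquad
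\frac{D_{\lambda_n}}{k_n}\to K_p\int f^\alpha\quad\text{in probability}.
\]
\item[(ii)] If $\sqrt n\ll k\ll n$, then
\[
\frac{k^p}{n}\,P_k\to C_p\Big(\int f^{1/(p+1)}\Big)^{p+1}\quad\text{in probability}.
\]
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:gamma}. In (ii), the cost per point depends to leading order on $k$ but not on $n$. It has the same form as the error of an optimal $k$-point quantizer of $f$ \cite{GL}, with $C_p$ in place of the quantization constant $2^{-p}/(p+1)$.

\section{Sliced Optimal Partial Transport Between Random Samples}
Let $\sigma$ be a probability measure on $\mathbb S^{d-1}$, and let $\lambda\in\mathrm L^1(\sigma)$ be positive. For point clouds in $\R^d$, \cite{Bai} defines
\[
\SOPT_\lambda=\int_{\mathbb S^{d-1}}\OPT_{\lambda(\theta)}\big(\{\langle\theta,x_i\rangle\}_{i=1}^n,\{\langle\theta,y_j\rangle\}_{j=1}^m\big)\dd\sigma(\theta).
\]
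\begin{theorem}\label{thm:sliced}
Let the clouds be independent samples from laws $\mu,\nu$ whose projections have densities $f_\theta,g_\theta$ for $\sigma$-almost every $\theta$.
\begin{enumerate}
\item[(i)] If $m/n\to\rho\in(0,\infty)$, then in $\mathrm L^1$
\[
n^{p-1}\SOPT_{\lambda/n^p}\to\int\Big[\lambda(\theta)(\rho-1)+\int_0^{2\lambda(\theta)}\!\!\int_\R\cD(f_\theta(t),\rho g_\theta(t),r)\dd t\dd r\Big]\dd\sigma(\theta).
\]
\item[(ii)] Let $\mu=\nu$ and $m=n$. Suppose that the $f_\theta$ are piecewise monotone, and that the number of pieces and $\int f_\theta^\alpha$ are bounded in $\theta$. If $n^{-p}\ll\varepsilon_n\ll n^{(1-p)/2}$, then in $\mathrm L^1$
\[
\frac{\SOPT_{\varepsilon_n\lambda}}{n^\alpha\varepsilon_n^{1-\alpha}}\to\frac{K_p}{1-\alpha}\int(2\lambda(\theta))^{1-\alpha}\Big(\int_\R f_\theta^\alpha\Big)\dd\sigma(\theta).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Theorems~\ref{thm:limit} and~\ref{thm:gamma} give $\mathrm L^1$ convergence in almost every direction. It remains to dominate the expected normalized integrands. In (i), discarding every point gives the bound $\lambda(\theta)(1+m/n)$. In (ii), estimate \eqref{eq:uniform} of Appendix~\ref{app:gamma} gives the bound $C(\lambda(\theta)+\lambda(\theta)^{1-\alpha})$. Both are integrable.
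\end{proof}
Part (ii) applies to every log-concave density on $\R^d$. Its projections are unimodal, and H\"older's inequality bounds $\int f_\theta^\alpha$ in terms of a moment of $\mu$.

\section{Applications}
\subsection{Choosing the Penalty}
Suppose that, for two clean samples as in Theorem~\ref{thm:sliced}(ii), we want each slice to discard about $k$ sources, where $\sqrt n\ll k\ll n$. By Theorem~\ref{thm:gamma}(i), the penalty
\[
\lambda(\theta)=\frac n2\left(\frac{K_p}{k}\int_\R f_\theta^\alpha\right)^{p+1}
\]
gives $D_{\lambda(\theta)}/k\to1$ in probability for each fixed direction. For a Gaussian cloud with covariance $\Sigma$ and the quadratic cost, this becomes
\[
\lambda(\theta)=6\sqrt3\,\pi C_2\,\frac{n\,\theta^{T}\Sigma\theta}{k^3}\approx0.817\,\frac{n\,\theta^T\Sigma\theta}{k^3}.
\]
The penalty should thus be proportional to the variance of the slice. Halving the number of wrongly discarded points requires multiplying it by eight.

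\subsection{Trimming a Fixed Fraction}
In the setting of \cite{dBM}, two uniform samples of size $n$ on $[0,1]$ are matched after removing a fraction $\varepsilon\in(0,1)$ of each. The limiting cost is
\[
n^{p-1}P_{\lfloor\varepsilon n\rfloor}\longrightarrow\int_0^\infty\big(\cD(1,1,r)-\varepsilon\big)^+\dd r\qquad\text{in probability}.
\]
To see this, note that $\cD(1,1,\cdot)$ decreases continuously from $1$ to $0$. Apply Theorem~\ref{thm:limit} with $\lambda$ chosen so that $\cD(1,1,2\lambda)=\varepsilon'$. The optimal matching then discards a fraction tending to $\varepsilon'$, and its normalized transport cost tends to $\int(\cD-\varepsilon')^+$. Since $P_k$ is nonincreasing in $k$, it suffices to let $\varepsilon'\to\varepsilon$ from both sides. By Proposition~\ref{prop:critical}, the limit is asymptotic to $C_p\varepsilon^{-p}$ as $\varepsilon\downarrow0$.

\section{Conclusion and future work}
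We have determined how much mass one-dimensional and sliced OPT discard between random samples, and at what cost. The answer is a formula for general $p$, a sinh-Gordon equation for $p=2$, and an explicit power law for equal distributions. Our results give first-order limits for independent samples. They do not cover the window $k\asymp\sqrt n$, where the errors in our estimates are as large as the main term. It would also be useful to treat the dependent samples produced by repeated registration steps.

\appendix
\section{Decoupling of the Levels}\label{app:levels}
\begin{proof}[Proof of Proposition~\ref{prop:levels}]
Sort the sources, and let $j(t)$ be the number of targets in $(-\infty,t]$. Define
\[
G_\ell(t)=h'(t-x_{j(t)-\ell}),
\]
with the value $+\infty$ if $j(t)-\ell<1$ and $-\infty$ if $j(t)-\ell>n$. Away from the sample points, $G_\ell\le G_{\ell+1}$. Moreover, $G_\ell$ is negative on $N_\ell=\{N>\ell\}$ and positive elsewhere.

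The integral of $|G_\ell|$ over an edge of level $\ell$ is its weight. For an edge starting at a source, this is the integral in \eqref{eq:w}. For an edge starting at a target, $G_\ell(t)=h'(t-u_i')$ on $(u_i,u_{i+1})$, where $u_{l+1}:=u_l'$, and integration gives the sum in \eqref{eq:w}.

Consider finite unions of intervals $V$, modulo null sets, for which $V\triangle N_\ell$ is bounded. Put
\[
\cF_\ell(V)=\int_{V\triangle N_\ell}|G_\ell|\dd t+\lambda\,\#\partial V .
\]

\paragraph{One level.} Call an endpoint of $V$ \emph{good} if it is an endpoint of $N_\ell$ of the same kind, left or right. An endpoint that is not good borders on $V\triangle N_\ell$. Slide it into that set until it becomes good, or until it meets another endpoint of $V$ and both disappear. This strictly decreases a finite value of $\cF_\ell$ and reduces the number of endpoints that are not good. Hence minimizers exist, there are finitely many, and all their endpoints are good.

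A set $V$ has only good endpoints exactly when $V\triangle N_\ell$ is a union of vertex-disjoint edges. In that case $\partial V$ is the set of uncovered points. So minimizing $\cF_\ell$ is the path problem of level $\ell$.

\paragraph{Nesting.} For $\ell\le\ell'$ we have
\[
\cF_\ell(V\cup V')+\cF_{\ell'}(V\cap V')\le\cF_\ell(V)+\cF_{\ell'}(V').
\]
For the boundary terms, this is submodularity of the perimeter. The integrands differ only on $V'\setminus V$, where the inequality reads $G_\ell^++G_{\ell'}^-\le G_\ell^-+G_{\ell'}^+$ and follows from $G_\ell\le G_{\ell'}$. Taking $\ell=\ell'$ shows that there is a largest minimizer $V_\ell$. Taking $\ell<\ell'$ then shows that $V_{\ell'}\subset V_\ell$.

\paragraph{Lower bound.} Take a monotone matching. Define $U$ in the same way as $N$, but counting only discarded points, and put $F=U-N$. Exactly $|F(t)|$ pairs cross $t$. Their sources lie to the left of $t$ if $F(t)>0$, and to the right if $F(t)<0$. The transport cost is the integral over $t$ of the sum of $|h'(t-x)|$ over these sources $x$.

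This sum is at least the corresponding sum over the $|F(t)|$ sources nearest to $t$ on that side. Those sources are the $x_{j(t)-\ell}$ for which $t\in\{U>\ell\}\triangle N_\ell$. Also, each discarded point is an endpoint of exactly one set $\{U>\ell\}$. Therefore
\begin{equation}\label{eq:coarea}
\text{total cost}\ \ge\ \sum_\ell\cF_\ell(\{U>\ell\})\ \ge\ \sum_\ell\min\cF_\ell .
\end{equation}
The first inequality is an equality if $F$ vanishes at every discarded point, since then no pair passes over a discarded source.

\paragraph{Equality.} Levels without points have $V_\ell=N_\ell$. By nesting, there is thus an integer-valued function $U$ with $\{U>\ell\}=V_\ell$ for all $\ell$. It equals $N$ near $\pm\infty$. Since all endpoints are good, it also equals $N$ on both sides of each of its jumps. Discard the points where $U$ jumps, and match the others monotonically. This matching attains equality throughout \eqref{eq:coarea}.

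Consequently, for every optimal matching, each set $\{U>\ell\}$ minimizes $\cF_\ell$. This is the first claim. It implies that $U$ only takes values that $N$ takes, so $|F|\le\max N-\min N$.
\end{proof}

\section{Derivation of the sinh-Gordon Equation}\label{app:sg}
Let $p=2$ and $0<a<b$. Dilating the line by $\sqrt{ab}$ multiplies all weights by $ab$, so we may assume $a=\kappa$ and $b=1/\kappa$. Put
\[
v=\frac{a+b}2>1,\qquad\delta=b-a .
\]
Then $\mathrm d\tau=\delta\dd v$, $\delta\cosh\Theta_0=2v$ and $\delta\sinh\Theta_0=2$.

Let $\chi=\chi_v$ be $\kappa$ times the density of $W$, and let $\hat\chi(v,s)$ be its Laplace transform. After multiplication by $\kappa$, the density \eqref{eq:edge} is simply $e^{-2vL}$. It has finite mass for every $v>1$. Hence $L$ has an exponential moment, and $v\mapsto\chi_v$ is continuously differentiable in $\mathrm L^1$. Since $\int_0^L2(t+A_x)\dd x=W+2tL$, we have $\kappa\beta(t)=\hat\chi(v+st,s)$. Lemma~\ref{lem:ric} at $t=0$ gives
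\begin{equation}\label{eq:flow}
s\,\partial_v\hat\chi=2v\hat\chi-1-\hat\chi^2 .
\end{equation}
By analyticity and continuity, this holds whenever $\operatorname{Re}s\ge0$.

\begin{proof}[Proof of Theorem~\ref{thm:sg}]
Fix $r>0$. For functions on $[0,r]$ define
\[
\sK F(x)=\int_0^x\chi(t)F(x-t)\dd t,\quad \sJ F(x)=\int_0^xF,\quad \Pi F(x)=F(r-x),\quad\sB=\sK\Pi .
\]
The operator $\sB$ is symmetric for the $\mathrm L^2$ pairing $\langle\cdot,\cdot\rangle$, and $\sK^*=\Pi\sB$. The norm of $\sB$ is at most $\kappa<1$ on $\mathrm L^1$ and on $C[0,r]$. Inverting the Laplace transform in \eqref{eq:flow} gives
\begin{equation}\label{eq:opflow}
\partial_v\sK=\sJ(2v\sK-1-\sK^2).
\end{equation}

\paragraph{Two resolvents.} By induction, $\sB^j1(x)=\kappa^j\,\PP(x-T_i\in[0,r]\text{ for all }i\le j)$. Let
\[
\phi=(1-\sB)^{-1}1,\qquad\psi=(1+\sB)^{-1}1,\qquad m_+=\langle1,\phi\rangle,\qquad m_-=\langle1,\psi\rangle .
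\]
We have $\langle1,\sB^j1\rangle=\kappa^j\E(r-R_j)^+$. Lemma~\ref{lem:fluct} therefore yields
\begin{equation}\label{eq:values}
\phi(0)=1,\qquad\phi(r)=e^\eta,\qquad\psi(r)=e^{-\eta},\qquad m_\pm=\int_0^r\frac{1+e^{\pm2\eta(r')}}2\dd r' .
\end{equation}

For absolutely continuous $F$ we have $(\sB F)'=F(r)\chi-\sB F'$. It follows that $\|(\sB^jF)'\|_1\le\kappa^j(\|F'\|_1+j\|F\|_\infty)$, so $(1-\sB)^{-1}$ preserves absolute continuity. It also follows that $((1-\sB)F)'=(1+\sB)F'-F(r)\chi$. Pair this identity with $\psi$, and use $\langle\psi,\chi\rangle=\sB\psi(r)=1-e^{-\eta}$. We obtain
\begin{equation}\label{eq:pair}
\big\langle\psi,((1-\sB)F)'\big\rangle=e^{-\eta}F(r)-F(0).
\end{equation}

\paragraph{The equation.} Take $F=\partial_v\phi$. By \eqref{eq:opflow}, $(1-\sB)F=\sJ(2v\sK-1-\sK^2)\Pi\phi$, so $F$ is absolutely continuous. Now \eqref{eq:values} and \eqref{eq:pair} give
\[
\partial_v\eta=2v\langle\psi,\sB\phi\rangle-\langle\psi,\Pi\phi\rangle-\langle\Pi\sB\psi,\sB\phi\rangle .
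\]
We simplify this using $\sB\phi=\phi-1$ and $\sB\psi=1-\psi$. The pairing $\langle\psi,\sB\phi\rangle$ equals both $\langle\psi,\phi\rangle-m_-$ and $m_+-\langle\psi,\phi\rangle$, so it equals $(m_+-m_-)/2$. Also $\langle\Pi\sB\psi,\sB\phi\rangle=m_++m_--r-\langle\psi,\Pi\phi\rangle$. Hence
\[
\partial_v\eta=v(m_+-m_-)-(m_++m_--r)=\int_0^r\big(v\sinh2\eta-\cosh2\eta\big)\dd r' .
\]
Set $\Theta=\Theta_0-2\eta$, which is continuous in $(r,v)$. Then $\delta\sinh\Theta=2\cosh2\eta-2v\sinh2\eta$, and therefore
\[
\partial_v(\Theta-\Theta_0)=\delta\int_0^r\sinh\Theta\dd r' .
\]
Since $\mathrm d\tau=\delta\dd v$, this is the stated equation. Moreover, $\sqrt a=\sqrt\delta\sinh(\Theta_0/2)$ and $\sqrt b=\sqrt\delta\cosh(\Theta_0/2)$. Thus
\[
\sqrt a\cosh\eta-\sqrt b\sinh\eta=\sqrt\delta\sinh\frac\Theta2,\qquad\sqrt b\cosh\eta-\sqrt a\sinh\eta=\sqrt\delta\cosh\frac\Theta2 ,
\]
which gives both formulas for $\cD$. The first expression equals $\sqrt a\,\PP(H^+>r)$, so $\Theta\ge0$. Since $\eta\ge0$, we also have $\Theta\le\Theta_0$.

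\paragraph{Uniqueness.} Let $\Delta$ be the difference of two solutions with values in $[0,\Theta_0]$. By the mean value theorem, $\partial_v\Delta=\sJ((\delta+\epsilon)\Delta)$ for a function $\epsilon$ with $0\le\epsilon\le2v-\delta=2\kappa\le2/v$. Suppose that $\Delta=0$ for all $r<r_0$ and all $v$, which is vacuous for $r_0=0$. In $\mathrm L^2[r_0,r_0+\frac14]$ we then have
\[
\frac{\mathrm d}{\mathrm dv}\|\Delta\|^2=\delta\Big(\int_{r_0}^{r_0+1/4}\Delta\Big)^2+2\langle\Delta,\sJ(\epsilon\Delta)\rangle\ge-\frac{\|\Delta\|^2}v .
\]
So $v\|\Delta\|^2$ is nondecreasing. It tends to zero as $v\to\infty$, because $|\Delta|\le\Theta_0=O(1/v)$. Hence $\Delta=0$ up to $r_0+\frac14$, and induction finishes the proof.
\end{proof}

\section{Cost of the One-Sided Problem}\label{app:spot}
\begin{proof}[Proof of Theorem~\ref{thm:spot}]
Both sides of \eqref{eq:rational} are homogeneous of degree $-1$ in $(a,b)$. We may therefore keep the normalization of Appendix~\ref{app:sg}. Write $\zeta=\kappa^2$ and $S_j=T_{2j}$. Since $W\le L^2$, all moments of $W$ are finite.

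\paragraph{Reduction to a series.} Expanding \eqref{eq:D} gives
\[
\cD=\frac b4\big[(1-\kappa)^2e^{2\eta}+(1+\kappa)^2e^{-2\eta}\big]-\frac\delta2 .
\]
By Lemma~\ref{lem:fluct}, $e^{\pm2\eta}=\frac{1\pm\kappa}{1\mp\kappa}-2\sum_j(\pm\kappa)^j\PP(R_j>r)$. The constant terms cancel, and integration in $r$ gives
\[
\int_0^\infty\cD\dd r=b\sum_{j\ge0}\zeta^j\big[2\zeta\,\E R_{2j+1}-(1+\zeta)\E R_{2j}\big].
\]
Let $M_j=\E\max_{i\le j}S_i$. Both $(T_{2i})_i$ and $(T_{2i+1}-T_1)_i$ are copies of the symmetric walk $S$. Hence $\E R_{2j+1}=\E W+2M_j$, and $\E R_{2j}=\E W+M_{j-1}+M_j$ for $j\ge1$. Substituting these values and using Kac's formula, we get
\begin{equation}\label{eq:kac}
\int_0^\infty\cD\dd r=b\Big[\zeta\,\E W-(1-\zeta)^2\sum_j\zeta^jM_j\Big]=\kappa\,\E W-\delta\sum_{j\ge1}\frac{\zeta^j}j\E S_j^+ .
\end{equation}

\paragraph{Summing the series.} Put $s=i\xi$ in \eqref{eq:flow}, with $\xi\ne0$ real. A direct computation gives $\partial_v|\hat\chi|^2=2(1-|\hat\chi|^2)\operatorname{Re}(\hat\chi/s)$. Since $|\hat\chi|\le\kappa\to0$ as $v\to\infty$,
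\[
-\log\big(1-|\hat\chi(v,i\xi)|^2\big)=\int_v^\infty\!\!\int_0^\infty\frac{2\sin\xi t}{\xi}\,\chi_{v'}(t)\dd t\dd v' .
\]
The left side is the Fourier transform of the measure $\sum_{j\ge1}j^{-1}\zeta^j\,\PP(S_j\in\cdot)$. The right side is the Fourier transform of the function $x\mapsto\int_v^\infty\int_{|x|}^\infty\chi_{v'}(t)\dd t\dd v'$, which is integrable by \eqref{eq:moments} below. So this function is the density of that measure. Writing $\mu_i=\kappa\,\E W^i$, we conclude that
\[
\sum_{j\ge1}\frac{\zeta^j}j\E S_j^+=\frac12\int_v^\infty\mu_2(v')\dd v' .
\]
Expanding \eqref{eq:flow} at $s=0$ gives $\partial_v\kappa=-\delta\mu_1$ and $\partial_v\mu_1=\mu_1^2-\delta\mu_2/2$. Since $\partial_v\kappa=-2\kappa/\delta$ and $\partial_v\delta=4v/\delta$, we find
\begin{equation}\label{eq:moments}
\mu_1=\frac{2\kappa}{\delta^2},\qquad\frac{\mu_2}2=\frac{8\zeta+12}{\delta^5}.
\end{equation}
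Now $\delta=(1-\zeta)/\kappa$ and $\mathrm dv=-\delta\dd\zeta/(4\zeta)$. The series therefore equals
\[
\int_0^\zeta\frac{t(2t+3)}{(1-t)^4}\dd t=\frac{\zeta^2(9+\zeta)}{6(1-\zeta)^3}.
\]
By \eqref{eq:kac},
\[
\int_0^\infty\cD\dd r=\frac{2\kappa}{\delta^2}-\frac{\kappa(9+\zeta)}{6\delta^2}=\frac{\kappa(3-\zeta)}{6\delta^2},
\]
which is \eqref{eq:rational}.

\paragraph{Finite samples.} For large $\lambda$ every source is matched. Hence all $H(x_i)$ are finite, and \eqref{eq:sumH} gives $P_0=\sum_iH(x_i)$. Let $I$ be the smallest interval containing the level of $x_1$. A finite $H(x_1)$ is at most the total weight of the edges of this level, so $H(x_1)\le2|I|^2$.

The numbers of sources and targets in $I$ differ by at most one. Let $i,i'\ge0$ be the largest integers with $[x_1-\frac in,x_1+\frac{i'}n]\subset I$. The number of targets in this interval exceeds the number of sources in $[x_1-\frac{i+1}n,x_1+\frac{i'+1}n]$ by at most one. Since $\rho>1$, Chernoff's bound shows that for given $i,i'$ this has probability at most $Ce^{-c(i+i')}$, uniformly for large $n$. A union bound shows that $n|I|$ has uniformly exponential tails.

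Thus $n^2H(x_1)$ is uniformly integrable. As $r\to\infty$, the truncated sum $n^{-1}\sum_i\min\{r,n^2H(x_i)\}$ therefore approximates $nP_0$ in $\mathrm L^1$, uniformly for large $n$. By \eqref{eq:sumH} and Theorem~\ref{thm:limit}, the truncated sum converges to $\int_0^r\cD(1,\rho,r')\dd r'$. Formula \eqref{eq:rational} completes the proof.
\end{proof}

\section{Intermediate Penalties}\label{app:gamma}
\begin{proof}[Proof of Theorem~\ref{thm:gamma}]
The assumption on $\lambda_n$ says precisely that $\sqrt n\ll k_n\ll n$. By Lemma~\ref{lem:basic}, the fluctuations of $\OPT_{\lambda_n}$ are $O(\lambda_n\sqrt n)=o(\lambda_nk_n)$. Replacing the two sample sizes by independent Poisson variables of mean $n$ has an effect of the same order. It thus suffices to find the mean for Poisson samples.

\paragraph{Constant intensity.} Let $\mathcal E(L,\lambda)$ be the mean of $\OPT_\lambda$ for two unit Poisson processes on $[0,L]$. By Theorem~\ref{thm:limit} and Lemma~\ref{lem:basic},
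\[
\frac{\mathcal E(L,\lambda)}L\longrightarrow e(\lambda):=\int_0^{2\lambda}\cD(1,1,r)\dd r\qquad(L\to\infty).
\]
Matchings on the two halves of $[0,2L]$ can be joined. Conversely, we can split an optimal matching by deleting the pairs that cross the midpoint, at a cost of at most $2\lambda$ each. Proposition~\ref{prop:levels} and Doob's inequality bound the mean number of these pairs by $C\sqrt L$. Hence
\[
\mathcal E(2L,\lambda)\le2\mathcal E(L,\lambda)\le\mathcal E(2L,\lambda)+C\lambda\sqrt L .
\]
Dividing by $2L$ and summing over dyadic scales, we obtain, for all $L,\lambda>0$,
\begin{equation}\label{eq:finite}
0\le\mathcal E(L,\lambda)-L\,e(\lambda)\le C\lambda\sqrt L .
\end{equation}
Put $\bar e(\lambda)=e(\lambda)/(2\lambda)^{1-\alpha}$. By Proposition~\ref{prop:critical} and $\cD(1,1,\cdot)\le1$, this function is bounded and tends to $K_p/(1-\alpha)$ at infinity.

\paragraph{A partition.} Realize the samples as images of Poisson processes of intensity $n$ on $(0,1)$ under the quantile function $Q$ of $f$. Apart from finitely many points, $(0,1)$ is a finite union of open intervals on which $Q$ is locally Lipschitz and $Q'=1/(f\circ Q)$ is monotone. Also $\int_0^1(Q')^{1-\alpha}=\int f^\alpha$.

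Fix $\varepsilon\in(0,1)$. Cut each of these open intervals in half. Divide each half into pieces whose lengths decrease with ratio $1-\varepsilon$ toward its outer end. The resulting pieces $I$ satisfy $\sum_I\sqrt{|I|}<\infty$. Let $s_I^-$ and $s_I^+$ be the infimum and supremum of $Q'$ on $I$. Comparing each piece with its two neighbors, monotonicity gives
\begin{equation}\label{eq:darboux}
(1-\varepsilon)\int f^\alpha\le\sum_I|I|(s_I^-)^{1-\alpha}\le\sum_I|I|(s_I^+)^{1-\alpha}\le\frac1{1-\varepsilon}\int f^\alpha .
\end{equation}
The optimal value for the points of one piece lies between the values obtained by replacing $Q$ with linear maps of slopes $s_I^-$ and $s_I^+$. For slope $s$, the mean value is $(s/n)^p\mathcal E(n|I|,\lambda_n(n/s)^p)$. By \eqref{eq:finite}, this equals
\begin{equation}\label{eq:piece}
2\lambda_nk_n\,|I|\,s^{1-\alpha}\,\bar e\big(\lambda_n(n/s)^p\big)+O\big(\lambda_n\sqrt{n|I|}\big).
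\end{equation}

\paragraph{Proof of (i).} For the upper bound, solve each piece separately and sum \eqref{eq:piece} with $s=s_I^+$. Since $\lambda_nn^p\to\infty$, dominated convergence and \eqref{eq:darboux} give
\[
\limsup_n\frac{\E\OPT_{\lambda_n}}{2\lambda_nk_n}\le\frac1{1-\varepsilon}\,\frac{K_p}{1-\alpha}\int f^\alpha .
\]
The same sum with $\varepsilon=1/2$ shows that, for all $n$ and $\lambda$,
\begin{equation}\label{eq:uniform}
\E\OPT_\lambda\le C\Big(\lambda\sqrt n+n^\alpha\lambda^{1-\alpha}\int f^\alpha\Big),
\end{equation}
where $C$ depends only on $p$ and the number of monotone pieces of $f$.

For the lower bound, fix finitely many pieces. Delete from a monotone optimal matching all pairs that cross their endpoints. By Proposition~\ref{prop:levels}, this raises the mean cost by $O(\lambda_n\sqrt n)$. The resulting cost is at least the sum of the optimal values of the chosen pieces. Apply \eqref{eq:piece} with $s=s_I^-$, let $n\to\infty$, and then exhaust the partition. Letting $\varepsilon\to0$ in both bounds proves the limit of $\OPT_{\lambda_n}$.

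Write $B=K_p\int f^\alpha$. Applying this limit to $x\lambda_n$ shows that the concave functions $x\mapsto\OPT_{x\lambda_n}/(2\lambda_nk_n)$ converge pointwise in probability to $Bx^{1-\alpha}/(1-\alpha)$. Their supergradients $D_{x\lambda_n}/k_n$ therefore converge in probability to $Bx^{-\alpha}$. Take $x=1$.

\paragraph{Proof of (ii).} Choose $2\lambda_n=n(B/k)^{p+1}$, so that $Bk_n=k$. By (i), an optimal matching for the penalty $x\lambda_n$ discards $D=(x^{-\alpha}+o_\PP(1))k$ sources. Its transport cost is
\[
P_D=\OPT_{x\lambda_n}-2x\lambda_nD=\Big(\frac{x^{1-\alpha}}p+o_\PP(1)\Big)\,2\lambda_nk .
\]
Since $P_j$ is nonincreasing in $j$, letting $x\to1$ from both sides gives $P_k/(2\lambda_nk)\to1/p$ in probability. Finally,
\[
\frac{2\lambda_nk}p=C_p\,nk^{-p}\Big(\int f^\alpha\Big)^{p+1}.\qedhere
\]
\end{proof}

\end{document}
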